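# Logit Response in Random Potential Games with Many Players

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under asynchronous learning, the logit-response dynamics selects the maximizer of an exact potential. I show that, in random potential games with many players, this result does not extend to any regular revision process that allows simultaneous moves. The number of strategies per player is fixed, and the values of the potential are independent draws from a continuous distribution with a thin upper tail, such as the uniform or the normal. With probability tending to one, all these processes select the same state: the equilibrium at which the cheapest unilateral deviation is most costly. Superpolynomially many equilibria have higher potential. For binary games with uniform values, the relative rank of the selected equilibrium is asymptotically that of the better of two equilibria drawn at random. For squared uniform losses, almost all equilibria have higher potential than the selected one.

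**Keywords:** Stochastic stability, logit choice, revision processes, random potential games.

**JEL Classification Numbers:** C72, C73, D83.

## 1 Introduction

Stochastic models of learning choose among the equilibria of a game by asking where play spends most of its time when errors are rare. For logit choice in exact potential games, the answer is particularly simple. If players revise one at a time, the long-run outcomes are the maximizers of the potential (Blume (1993, 1997)).

Alós-Ferrer and Netzer (2008) characterized the long-run outcomes of logit response for arbitrary revision processes. They also gave a three-player potential game in which the maximizer is not selected once players revise independently. Coucheney, Durand, Gaujal, and Touati (2014) provide further counterexamples, and Penna (2015) measures the resulting inefficiency in load balancing and network design games. On the positive side, potential maximization survives in symmetric binary-action supermodular games (Alós-Ferrer and Netzer (2015)). It also survives if simultaneous revisions become sufficiently rare as noise vanishes (Marden and Shamma (2012)).

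The counterexamples concern special games, so they leave room for substantial improvements of the selection result. The potential maximizer might be selected in most potential games. It might usually be selected when only a few players can move together. Failing that, the selected equilibrium might usually be among the best few.

This paper rules out all three possibilities for games with many players, a fixed number of strategies, and independent, thin-tailed potential values. Consider the revision processes in which every player sometimes revises alone and at least one larger group sometimes revises together. A single pair of players is enough. Theorem 1 shows that, with probability tending to one, all these processes select the *strictest* equilibrium, which maximizes the smallest loss from a unilateral deviation. Theorem 2 shows that superpolynomially many equilibria have higher potential. Theorem 3 describes the rank of the selected equilibrium for three distributions. For binary games with uniform values, for instance, it falls in the worse half of the equilibria with limiting probability $1/4$.

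The mechanism is as follows. When two players adopt best responses at the same time, the potential can drop sharply although neither has made an error. In a large random game, such drops are plentiful enough to carry play to any equilibrium without further errors. The cost of entering an equilibrium then becomes irrelevant, and only the cost of leaving it matters.

Selection by the cost of a first deviation is the one-shot stability of Newton and Sawa (2015), who established it for matching problems. Johnston, Savery, Scott, and Tarbush (2023) show that, in almost all generic many-player games with a pure equilibrium, unilateral best responses lead from every non-equilibrium profile to every equilibrium. Newton and Sawa (2024) use this connectivity to study equilibrium selection in large random games.¹ Those results do not cover potential games, which form a vanishing fraction of all games and in which unilateral best responses can never lower the potential. I do borrow from Johnston et al., and from McDiarmid, Scott, and Withers (2021), the method of building global connectivity from many short disjoint paths. Work on random potential games has studied best responses without noise (Collevecchio, Mimun, Quattropani, and Scarsini (2024), Ashkenazi-Golan, Mergoni Cecchelli, and Plumb (2025)).

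Section 2 describes the model. Section 3 presents the selection theorem, and Section 4 studies the rank of the selected equilibrium. Section 5 concludes. The probabilistic estimates are in the Appendix.

¹ This working paper is cited from memory. None of its results is used below.

## 2 The Model

### 2.1 Revision Processes and Waste

There are $N$ players, each with $m\ge2$ strategies. The set of strategy profiles, or *states*, is $S=\{0,\dots,m-1\}^N$. The *distance* between two states is the number of coordinates in which they differ. Each state has $D=N(m-1)$ *neighbors*, that is, states at distance one. The game has an exact potential $\rho:S\to\mathbb R$, so a unilateral deviation changes the deviator's payoff and $\rho$ by the same amount. *Equilibrium* always means pure Nash equilibrium.

A *revision process* is a probability distribution $q$ on sets of players. In each period a set $J$ is drawn from $q$, independently of the past. If the current state is $s$, each $j\in J$ independently chooses strategy $a$ with probability proportional to $e^{\beta\rho(a,s_{-j})}$. The other players keep their strategies. A state is *stochastically stable* if its probability under the invariant distribution has a positive limit as $\beta\to\infty$.

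**Definition 1.** A set $J$ with $q_J>0$ is a *revising set*. The process $q$ is *regular* if every singleton is a revising set. It is *concurrent* if some revising set has at least two members.

A regular process that is not concurrent is asynchronous learning, possibly with idle periods, and selects the maximizers of $\rho$. Independent inertia, where each player revises with a fixed probability in $(0,1)$, is regular and concurrent.

A transition from $s$ to $s'$ can be carried out by a revising set $J$ if the two states agree outside $J$. Its *waste* is then
$$\sum_{j\in J}\Big(\max_a\rho(a,s_{-j})-\rho(s'_j,s_{-j})\Big).$$
A *revision $s$-tree* assigns one outgoing transition, together with its revising set, to each state other than $s$, so that every state is led to $s$. The waste of a tree or a path is the sum of the wastes of its transitions. Let $W(s)$ be the least waste of a revision $s$-tree. I use the following result.

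**Fact** (Alós-Ferrer and Netzer (2008, Theorem 1)). *For any revision process in which every player belongs to some revising set, the stochastically stable states are the minimizers of $W$.*

### 2.2 Random Potentials

Let $Q:(0,1)\to\mathbb R$ be continuous and strictly increasing, and put
$$\rho(s)=Q(\xi(s)),$$
where the *quantiles* $\xi(s)$, $s\in S$, are independent and uniform on $(0,1)$. The values of $\rho$ are thus independent, with a continuous distribution function $F$ whose quantile function is $Q$.

Both $m$ and $Q$ are fixed. An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$. Stochastic stability is determined separately in each realized game, so the limit in $\beta$ is taken first.

**Definition 2.** Let $\varphi(x)=Q(1-e^{-x})$. The distribution has a *thin tail with exponent* $\alpha\in(0,1)$ if, for all sufficiently large $x$, $\varphi$ is continuously differentiable and $x^\alpha\varphi'(x)$ is nonincreasing.

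*Example 1.* For the *uniform* distribution, $Q(u)=u$ and $\varphi'(x)=e^{-x}$. For *squared uniform losses*, $Q(u)=-(1-u)^2$ and $\varphi'(x)=2e^{-2x}$. Both have thin tails with every exponent $\alpha<1$.

For the *standard normal* distribution, $\varphi'=M(\varphi)$, where $M=(1-F)/F'$ is the Mills ratio. Since $M'(v)=vM(v)-1\sim-v^{-2}$ and $\varphi(x)^2\sim2x$, we have $(\log\varphi')'=M'(\varphi)\sim-1/(2x)$. The tail is therefore thin with every exponent $\alpha<1/2$.

## 3 Stochastic Stability

### 3.1 A Selection Result

**Definition 3.** The *margin* of a state $s$ is
$$g(s)=\rho(s)-\max\{\rho(s'): s'\text{ is a neighbor of }s\}.$$
The *strictest equilibrium* $s^*$ is the state with the largest margin.

Almost surely, the equilibria are the states with positive margin, and $s^*$ is unique. To see uniqueness, note that distinct equilibria $s,t$ are not neighbors. For such states, $g(t)$ does not depend on $\rho(s)$, while $g(s)$ has an atomless distribution given all the other values.

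**Theorem 1.** *Suppose the distribution has a thin tail. With high probability, $s^*$ is the unique stochastically stable state under every regular concurrent revision process.*

The conclusion holds for all these processes at once. Hence the revision process may even be chosen after the game has been observed.

*Example 2.* In Example 4 of Alós-Ferrer and Netzer (2008), the potential maximizer has potential 10 and margin 4. Independent learning selects an equilibrium with potential 9 and margin 8, which is the strictest one. Theorem 1 says that this pattern is typical of large random games.

### 3.2 Clashes

For a state $x$ and a player $h$, let $\ell_h(x)$ be the set of the $m-1$ states that differ from $x$ exactly in coordinate $h$. Let $\sigma_h(x)$ be the member of $\ell_h(x)$ with the highest potential. With revising set $\{h\}$,
$$\text{the waste of }x\to\sigma_h(x)\text{ is }\max\{0,\rho(x)-\rho(\sigma_h(x))\}.\tag{1}$$
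If $\rho(\sigma_h(x))>\rho(x)$, this transition is a *best-response step*. An *ascent* is a possibly empty sequence of best-response steps. Ascents have zero waste under every regular process.

Put $k=\lceil\log N\rceil$. A *fan* with center $x$ is a set of $k$ neighbors of $x$ that differ from $x$ in $k$ distinct coordinates, called its *directions*. A fan is *low* if all its quantiles are below $1/8$, and *high* if all are above $1/4$.

**Definition 4.** Let $P$ be a pair of players. A state $z$ is a *$P$-clash* if

(i) the players who are not best responding at $z$ are exactly those in $P$, and

(ii) the state $z'$ obtained when both adopt their best responses to $z$ is the center of a low fan, each member of which is reached from $z'$ by a best-response step.

Every revising set $J\supseteq P$ can carry out $z\to z'$ at zero waste, because the players in $J\setminus P$ are already best responding. This is what allows all concurrent processes to be treated together.

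The next two propositions are proved in Appendices A and B.

**Proposition 1.** *With high probability, the following holds for every pair $P$ and every regular process with a revising set containing $P$. From every $P$-clash there is a zero-waste path to every equilibrium.*

**Proposition 2.** *Suppose the distribution has a thin tail. With high probability, for every pair $P$ and every equilibrium $t\ne s^*$, there is a path of single-player revisions from $t$ to a $P$-clash with waste strictly less than $g(s^*)$.*

*Proof of Theorem 1.* Suppose that the conclusions of both propositions hold. Let $q$ be regular and concurrent, and choose a pair $P$ contained in a revising set. Every state has an ascent to an equilibrium. Hence every state $t\ne s^*$ has a path to $s^*$ with waste less than $g(s^*)$. After removing loops, we may assume that this path has no repeated states.

The rest is the radius-coradius argument of Ellison (2000) and Alós-Ferrer and Netzer (2008). Take a revision $t$-tree of least waste. Its transition out of $s^*$ has waste at least $g(s^*)$, since some player changes strategy. Delete this transition. Give every other state on the path its transition along the path, in place of its old one, if any. Each state now follows the old tree until it meets the path, and then follows the path to $s^*$. The result is a revision $s^*$-tree with waste less than $W(t)$. Thus $s^*$ is the unique minimizer of $W$. ■

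## 4 The Rank of the Selected Equilibrium

Let $K$ be the number of equilibria. Its mean is $m^N/(D+1)$. Let $R$ be the number of equilibria with potential at least $\rho(s^*)$. Thus $R=1$ means that $s^*$ maximizes the potential, and $R=K$ means that it is the worst equilibrium. The two theorems of this section are proved in Appendix C.

### 4.1 A Lower Bound

**Theorem 2.** *Suppose the distribution has a thin tail with exponent $\alpha$. For every $\varepsilon\in(0,\alpha)$, with high probability $R\ge\exp(N^\varepsilon)$.*

Together with Theorem 1, this bounds the share of games to which the asynchronous selection result can be extended.

**Corollary 1.** *Fix $m\ge 2$. Consider the potentials for which some regular concurrent process makes a potential maximizer stochastically stable. As $N\to\infty$, their share of the volume of $[0,1]^S$ tends to zero. So does their share of the surface of the unit sphere in $\mathbb R^S$.*

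*Proof.* Apply Theorems 1 and 2 to the uniform and the normal distribution. A normalized standard normal vector is uniform on the sphere, and positive rescaling of $\rho$ changes neither its maximizers nor the minimizers of $W$. ■

### 4.2 Three Distributions

A large margin can come from a high potential or from poor neighbors. The balance between the two depends on the distribution, and it can place $s^*$ near the top, in the middle, or near the bottom of the ranking.

**Theorem 3.** *Let $\varepsilon\in(0,1/2)$.*

*(i) For the standard normal distribution, with high probability*
$$\exp(N^{1/2-\varepsilon})\le R\le\exp(N^{1/2+\varepsilon}).$$

*(ii) For the uniform distribution and every $y\in(0,1)$,*
$$\Pr(R/K>y)\longrightarrow(1-y)^\kappa,\qquad\text{where }\kappa=m^{1/(m-1)}.$$

*(iii) For squared uniform losses, with high probability $R/K\ge1-\exp(-N^{1/2-\varepsilon})$.*

For $m=2$ we have $\kappa=2$, and the limit in (ii) is the law of the smaller of two independent uniform variables. In terms of relative rank, logit response then does as well as drawing two equilibria at random and keeping the better one. As $m$ grows, $\kappa$ tends to one, and the limit law approaches that of a single draw. In case (iii), a single random equilibrium has higher potential than the stochastically stable state with probability tending to one.

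*Remark 1.* These statements compare equilibria with one another. They do not assert large absolute losses. In case (ii), both $s^*$ and a typical equilibrium fall short of the maximal potential by an amount of order $1/N$.

## 5 Conclusions

In large potential games with independent, thin-tailed values, the regular revision processes fall into two classes. Asynchronous learning selects the potential maximizer. With high probability, all the others select the strictest equilibrium, which is a different state. In these games, a selection result for potential maximizers therefore cannot be extended to any further regular process.

The results are asymptotic, and the proofs give no useful bound on the number of players required. They do not cover heavy tails, correlated potential values, or non-regular processes such as instantaneous learning. The case of a fixed number of players with many strategies also remains open.

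## A Proof of Proposition 1

Throughout the Appendix, $N$ is sufficiently large. Strategies are added modulo $m$, and $e_h$ is the $h$-th unit vector. At most $(mN)^r$ states lie within distance $r$ of a given state.

**Lemma 1.** *With high probability:*

*(a) every state $x$ has at least $k+2$ coordinates $h$ with $\xi(\sigma_h(x))>1/4$;*

*(b) for every low fan $X$ and every high fan $Y$ whose centers are at distance at most 61, there is an ascent from some member of $X$ to some member of $Y$.*

*Proof.* Part (a) fails with probability at most $m^NN^{k+2}4^{-(m-1)(N-k-2)}$. This tends to zero because $4^{m-1}\ge2m$.

For (b), fix any two fans $X,Y$ whose centers $x,y$ differ on a set $\Delta$ of $d\le61$ coordinates. Let $n=\lfloor k/3\rfloor$. Choose $x^1,\dots,x^n\in X$ and $y^1,\dots,y^n\in Y$ whose directions $a_1,\dots,a_n$ and $a'_1,\dots,a'_n$ are all distinct and lie outside $\Delta$. Let $H$ be the set of coordinates that are neither in $\Delta$ nor directions of $X$ or $Y$. Then $|H|\ge N/2$.

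For each $l\le n$ and $h\in H$, form a path from $x^l$ to $y^l$ as follows.

1. Add one to coordinate $h$.
2. Give coordinate $a'_l$ its value in $y^l$.
3. Give the coordinates in $\Delta$ their values in $y$, one at a time.
4. Reset coordinate $a_l$ to its value in $x$.
5. Reset coordinate $h$ to its value in $x$.

The path has $d+4$ steps, and no two nonconsecutive states on it are neighbors. Each step takes place on a *line*, consisting of the $m$ states available to the moving player. Let $\Lambda_{l,h}$ be the union of these lines, with $x^l$ and $y^l$ removed.

Among the coordinates in $H$, every state in $\Lambda_{l,h}$ differs from $x$ exactly in $h$. Among the $2n$ chosen directions, it differs from $x$ in a nonempty subset of $\{a_l,a'_l\}$. Hence the sets $\Lambda_{l,h}$ are pairwise disjoint.

Call $(l,h)$ *successful* if the $d+3$ interior states of its path have increasing quantiles in $(1/8,1/4)$, and all other states in $\Lambda_{l,h}$ have quantiles below $1/8$. These events are independent, and each has probability at least $c=8^{-65m}/64!$. If $X$ is low and $Y$ is high, a successful path is an ascent.

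The probability of no success is at most $e^{-cnN/2}$. There are at most $(m^ND^k)^2=e^{O(N)}$ pairs of fans. Since $n\to\infty$, a union bound proves (b). ■

**Lemma 2.** *Fix an integer $L\ge1$. Let $y$ be a state, $P$ a pair of players, and $A$ a set of at least $N^{24}$ states at distance exactly $L$ from $y$. There is an event of probability at least $1-e^{-N^2}$, determined by the quantiles at distance greater than $L$ from $y$, on which some $x\in A$ has the following property. There is a $P$-clash $z$ at distance 4 from $x$, and if $\xi(x)\le1-1/N$, there is an ascent from $x$ to $z$.*

*Proof.* Write $P=\{i,j\}$. For $x\in A$, choose distinct coordinates $h_1,\dots,h_4\notin P$ in which $x$ agrees with $y$. Put
$$x^0=x,\qquad x^r=x^{r-1}+e_{h_r},\qquad z=x^4,\qquad z'=z+e_i+e_j.$$
Divide $(1-1/N,1)$ into five equal intervals $I_1<\dots<I_5$. Let $E(x)$ be the event that:

- $\xi(x^r)\in I_r$ for $r=1,\dots,4$, and $\xi(z+e_i),\xi(z+e_j)\in I_5$;
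- all other members of the four sets $\ell_{h_r}(x^{r-1})$, and all other neighbors of $z$, have quantiles at most $1-1/N$;
- $\xi(z')<1/16$;
- at least $k$ coordinates $h\notin P$ satisfy $\xi(\sigma_h(z'))\in(1/16,1/8)$.

On $E(x)$, the state $z$ is a $P$-clash. If also $\xi(x)\le1-1/N$, then $x^0,\dots,x^4$ is an ascent.

The four requirements concern disjoint sets of states. The last has probability at least $1/2$, since it asks for $k$ successes in $N-2$ independent trials with a fixed positive success probability. Therefore
$$\Pr(E(x))\ge(5N)^{-6}(1-1/N)^{D+4m}\cdot\tfrac1{16}\cdot\tfrac12\ge N^{-7}.$$

The event $E(x)$ involves only states at distance at most 7 from $x$ and at least $L+1$ from $y$. A greedy choice gives at least $N^{24}/(mN)^{14}\ge N^9$ members of $A$ at mutual distance at least 15. Their events are independent, so all of them fail with probability at most $(1-N^{-7})^{N^9}\le e^{-N^2}$. ■

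*Proof of Proposition 1.* Apply Lemma 2 to the set of all states at distance 25 from $y$, and take a union bound over $y$ and $P$. W.h.p., for every $P$, every state is within distance 29 of a $P$-clash. Assume this and the conclusions of Lemma 1.

Let $z$ be a $P$-clash, and let $w$ be a $P$-clash or an equilibrium within distance 59 of $z$. I claim that there is a zero-waste path from $z$ to $w$. At most two players fail to best respond at $w$. By Lemma 1(a), $w$ is therefore the center of a high fan $Y$, each member of which has a best-response step to $w$. The transition $z\to z'$ has zero waste, and best-response steps lead from $z'$ to every member of a low fan $X$ centered at $z'$. The distance from $z'$ to $w$ is at most 61. Lemma 1(b) gives an ascent from $X$ to $Y$, which proves the claim.

Now let $z$ be any $P$-clash and $s$ any equilibrium. Take a sequence of neighboring states $z=y_0,y_1,\dots,y_n=s$. Put $z_0=z$ and $z_n=s$. For $0<l<n$, choose a $P$-clash $z_l$ within distance 29 of $y_l$. Consecutive states $z_l,z_{l+1}$ are within distance 59, so the claim connects each to the next. ■

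## B Proof of Proposition 2

Lemmas 3 and 4 bound the probability that it is costly to reach a clash from a given equilibrium. Lemmas 5 and 6 then provide a lower bound on $g(s^*)$.

**Lemma 3.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds, uniformly in $\delta\in[N^{\varepsilon-1},1/2]$. Condition on the quantiles of a state $y$ and its neighbors. Let $X$ be a fan with center $y$ whose quantiles are at most $1-\delta$. With conditional probability at least $1-e^{-ck\delta N}$, for every pair $P$ there is an ascent from some member of $X$ to a $P$-clash.*

*Proof.* Fix $L$ with $(L-1)\varepsilon>24$. Divide $(1-\delta,1-\delta/2)$ into $L-1$ equal intervals $I_2<\dots<I_L$. Call the set of coordinates in which a state differs from $y$ its *support*.

We reveal the quantiles in order of distance from $y$ and construct sets $A_1=X,A_2,\dots,A_L$. The members of $A_r$ will have distinct supports of size $r$ and will be reachable from $X$ by ascents. For $r\ge2$, their quantiles will lie in $I_r$.

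Suppose $A_r$ is given. At least $|A_r|(N-r)/(r+1)$ sets of size $r+1$ contain the support of a member of $A_r$. For each such set $T$, choose one $x\in A_r$ and one coordinate $h$ such that $T$ consists of $h$ and the support of $x$. Include $\sigma_h(x)$ in $A_{r+1}$ if its quantile lies in $I_{r+1}$. In that case $x\to\sigma_h(x)$ is a best-response step.

All members of $\ell_h(x)$ have support $T$. The trials therefore involve disjoint sets of unrevealed quantiles and are independent. The maximum of $m-1$ uniform variables has density at least $2^{2-m}$ on $[1/2,1]$, so each trial succeeds with probability at least $2^{-m}\delta/L$. Thus the conditional mean of $|A_{r+1}|$ is at least $2c_1\delta N|A_r|$, for a constant $c_1>0$ depending only on $m$ and $L$. By the Chernoff bound,
$$|A_{r+1}|\ge c_1\delta N|A_r|$$
except with probability at most $\exp(-c_1\delta N|A_r|/4)$.

We have $|A_1|=k$ and $c_1\delta N\ge c_1N^\varepsilon\ge1$. It follows that $|A_L|\ge N^{24}$, except with probability at most $L\exp(-c_1k\delta N/4)$. The quantiles in $A_L$ are at most $1-\delta/2\le1-1/N$, and nothing at distance greater than $L$ from $y$ has been revealed. Apply Lemma 2 to $A_L$ for each $P$. The total failure probability is at most
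$$L\exp(-c_1k\delta N/4)+N^2e^{-N^2}\le\exp(-c_1k\delta N/8).\qquad■$$

**Lemma 4.** *Fix $\varepsilon\in(0,1)$. Let $t$ be a state, condition on $\xi(t)$, and let $\tau\in[1/4,\,1-N^{\varepsilon-1}]$. Uniformly in $\xi(t)$ and $\tau$, the following has conditional probability at least $1-\tau^{3D/2}$. If $t$ is an equilibrium, then for every pair $P$ there is a path of single-player revisions from $t$ to a $P$-clash with waste at most*
$$\max\{g(t),\ \rho(t)-Q(\tau)\}.$$

*Proof.* Put $\delta=1-\tau$ and $\gamma=4^{-m}/(5m)$. Call a coordinate $h$ *open* at a state $y$ if $\tau<\xi(\sigma_h(y))<1-\gamma\delta$. If $t\notin\ell_h(y)$, the probability that $h$ is not open at $y$ is at most
$$\tau^{m-1}+m\gamma\delta\le\tau^{4(m-1)/5}.\tag{2}$$
Indeed, $\tau^{4(m-1)/5}-\tau^{m-1}\ge4^{-m}(1-\tau^{1/5})\ge4^{-m}\delta/5$.

Call $y$ *rich* if at least $k$ coordinates are open at $y$. In that case, let $X(y)$ be the fan of states $\sigma_h(y)$ given by the first $k$ open coordinates. We exclude two events.

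The first is that $t$ is not rich and has a neighbor that is not rich. Let $y$ differ from $t$ exactly in coordinate $i$. The $2(N-1)$ sets $\ell_h(t)$ and $\ell_h(y)$, $h\ne i$, are pairwise disjoint and do not contain $t$. By (2) and a union bound, the first event has probability at most
$$D\Big(N^k\tau^{4(m-1)(N-1-k)/5}\Big)^2\le DN^{2k}\tau^{D/20}\,\tau^{3D/2}\le\tfrac12\tau^{3D/2}.$$
The last inequality uses $\tau^D\le\exp(-N^\varepsilon)$.

The second event is that some rich state $y$, equal to $t$ or a neighbor of $t$, has for some $P$ no ascent from $X(y)$ to a $P$-clash. Apply Lemma 3 with $\varepsilon/2$ and $\gamma\delta$ in place of $\varepsilon$ and $\delta$. Its conditioning includes $\xi(t)$ and determines $X(y)$. The second event thus has probability at most
$$(D+1)e^{-ck\gamma\delta N}\le\tfrac12e^{-3m\delta N}\le\tfrac12\tau^{3D/2}.$$
Here we used $k\to\infty$, $\delta N\ge N^\varepsilon$, and $1-\delta\ge e^{-2\delta}$ for $0\le\delta\le3/4$.

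Suppose that neither event occurs and that $t$ is an equilibrium. If $t$ is rich, it can move to any member of $X(t)$ with waste at most $\rho(t)-Q(\tau)$. Otherwise its best neighbor $y$ is rich. By (1), for every $x\in X(y)$ the path $t\to y\to x$ has waste
$$\rho(t)-\rho(y)+\max\{0,\rho(y)-\rho(x)\}=\max\{g(t),\rho(t)-\rho(x)\},$$
and $\rho(x)>Q(\tau)$. In both cases, an ascent from a suitable member of the fan completes the path at no further waste. ■

**Lemma 5.** *Let $b\ge0$ and $\bar u\in(0,1]$, both possibly depending on $N$. Suppose that the event $G(t)=\{g(t)>b,\ \xi(t)\le\bar u\}$ has probability $p=m^{-N}\log N$. Then the expected number of pairs of distinct states within distance two that both satisfy $G$ tends to zero. Moreover, $g(s^*)>b$ with high probability.*

*Proof.* We have
$$p=\int_0^{\bar u}F(Q(u)-b)^D\,du.\tag{3}$$
Neighbors cannot both satisfy $G$. If $t$ and $t'$ are at distance two, they have exactly two common neighbors. Dropping these two comparisons from $G(t')$ gives an event independent of $G(t)$. By Jensen's inequality and $p\ge m^{-N}$, that event has probability
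$$\int_0^{\bar u}F(Q(u)-b)^{D-2}\,du\le p^{1-2/D}\le m^{2/(m-1)}p\le4p.$$
The expected number of ordered pairs in question is therefore at most $4m^ND^2p^2=o(1)$.

The events $G(t)$ and $G(t')$ are independent at distance three or more. Hence the number of states satisfying $G$ has mean $\log N$ and variance at most $\log N+o(1)$. By Chebyshev's inequality, it is positive w.h.p. ■

Put $u_N=1-m^{-N}/N$. With probability at least $1-1/N$, all quantiles are at most $u_N$. For $\bar u\in\{u_N,1\}$, the integral in (3) is continuous and nonincreasing in $b$. It is asymptotic to $1/(D+1)$ at $b=0$, and it tends to zero as $b\to\infty$. So in both cases some $b>0$ meets the hypothesis of Lemma 5. Let $b_N$ be such a value for $\bar u=u_N$.

**Lemma 6.** *If the tail is thin with exponent $\alpha$ and $0<\varepsilon<\alpha$, then for all sufficiently large $N$,*
$$b_N\ge Q(u_N)-Q(1-N^{\varepsilon-1}).$$

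*Proof.* Denote the right-hand side by $b$. Choose $\eta\in(\varepsilon,\alpha)$ and put $w=m^{-N}\exp(3mN^\eta)$. By Definition 2, $\varphi'$ is eventually nonincreasing, and
$$\begin{aligned}Q(u_N)-Q(1-w)&=\varphi(N\log m+\log N)-\varphi(N\log m-3mN^\eta)\\&\le4mN^\eta\varphi'(N/2)\\&\le4mN^\eta\Big(\frac{2\log N}{N}\Big)^\alpha\varphi'(\log N)\\&\le(\eta-\varepsilon)(\log N)\,\varphi'(\log N)\\&\le Q(1-N^{\varepsilon-1})-Q(1-N^{\eta-1}).\end{aligned}$$
Thus $g(t)>b$ whenever $\xi(t)\in(1-w,u_N]$ and all neighbors of $t$ have quantiles at most $1-N^{\eta-1}$. This event has probability at least
$$\tfrac12w\exp(-2mN^\eta)>m^{-N}\log N.$$
Monotonicity of (3) gives $b_N\ge b$. ■

*Proof of Proposition 2.* Fix $\varepsilon\in(0,\alpha)$. For $u\le u_N$, define
$$\tau(u)=\max\{1/4,\ F(Q(u)-b_N)\}.$$
By Lemma 6, $\tau(u)\le1-N^{\varepsilon-1}$. By construction, $Q(u)-Q(\tau(u))\le b_N$.

Apply Lemma 4, with $\tau=\tau(\xi(t))$, to every state $t$ with $\xi(t)\le u_N$. By (3), the expected number of such states for which its conclusion fails is at most
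$$m^N\int_0^{u_N}\tau(u)^{3D/2}\,du\le e^{-N^\varepsilon/2}\,m^N\int_0^{u_N}\tau(u)^D\,du\le e^{-N^\varepsilon/2}\big(m^N4^{-D}+\log N\big).$$
This tends to zero. So, w.h.p., every equilibrium $t$ reaches a $P$-clash, for every $P$, with waste at most $\max\{g(t),b_N\}$. By Lemma 5, $b_N<g(s^*)$ w.h.p. Finally, $g(t)<g(s^*)$ for every $t\ne s^*$. ■

## C Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Choose $\eta\in(\varepsilon,\alpha)$. W.h.p., $\xi(s^*)\le u_N$ and $g(s^*)>b_N$. By Lemma 6, applied with $\eta$, all neighbors of $s^*$ then have quantiles below $1-N^{\eta-1}$.

Put $w=2m^{-N}\exp(N^\varepsilon)$. The expected number of states with quantile above $1-w$ and all neighbors below $1-N^{\eta-1}$ is at most $2\exp(N^\varepsilon-N^\eta)=o(1)$. Hence $\xi(s^*)\le1-w$ w.h.p.

The number of states with quantile above $1-w$ is binomial with mean $2\exp(N^\varepsilon)$, so it is at least $\exp(N^\varepsilon)$ w.h.p. Since $m^NDw^2\to0$, w.h.p. no two of these states are neighbors. All of them are then equilibria with potential above $\rho(s^*)$. ■

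*Proof of Theorem 3.* For $x>0$, let $K(x)$ be the number of equilibria $t$ with $D(1-\xi(t))\le x$. For $x\le D$,
$$\mathbb E K(x)=\frac{m^N}{D+1}\Big(1-(1-x/D)^{D+1}\Big).\tag{4}$$
The indicators in this count are independent at distance three or more, so the variance is at most $(mN)^2$ times the mean. Consequently $K/\mathbb EK\to1$ in probability, and $K(x)/K\to1-e^{-x}$ in probability for each fixed $x$. The latter convergence is uniform in $x$, because both sides are distribution functions and the limit is continuous.

*(i)* The lower bound follows from Theorem 2 and Example 1. For the upper bound, the normal tail estimate gives $\max\rho\ge\sqrt{2N\log m}-1$ w.h.p. Given the location and value of the maximum, the other values are independent normal variables conditioned to lie below it. Hence, w.h.p., all neighbors of the maximizer have potential at most $2\sqrt{\log N}$.

By Lemma 1(a), w.h.p. $s^*$ has a neighbor with potential above $Q(1/4)>-1$. Since $g(s^*)$ is at least the margin of the maximizer, w.h.p.
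$$\rho(s^*)>g(s^*)-1\ge\sqrt{2N\log m}-3\sqrt{\log N}.$$
Using $1-F(v)\le e^{-v^2/2}$ for $v\ge0$, the expected number of states above this level is at most $\exp\big(3\sqrt{2N\log m\,\log N}\big)$. Markov's inequality gives the upper bound.

*(ii)* For $b\in[0,1]$ we have $\Pr(g(t)>b)=(1-b)^{D+1}/(D+1)$. Choose $b$ as in Lemma 5 with $\bar u=1$. Then $1-b\to1/\kappa$, and $g(s^*)>b$ w.h.p. For any fixed $b'>1-1/\kappa$, the expected number of states with margin above $b'$ tends to zero. Therefore
$$1-g(s^*)\to1/\kappa\quad\text{in probability.}\tag{5}$$

On the event that $t$ is an equilibrium, $(\xi(t),g(t))$ has density $D(u-g)^{D-1}$ for $0<g<u<1$. Define
$$B(t)=\frac{1-\xi(t)}{1-g(t)}.$$
On the same event, $(B(t),g(t))$ has density $D(1-B)^{D-1}(1-g)^D$ on $(0,1)^2$. Thus, given that $t$ is an equilibrium, $B(t)$ is independent of $g(t)$ and exceeds $x/D$ with probability $(1-x/D)^D$.

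Let $C(t)$ be the event that $g(t)>b$ and $g(t)>g(t')$ for all $t'$ at distance at least three from $t$. The margins of these states $t'$ involve neither $t$ nor its neighbors. Hence, for fixed $x>0$,
$$\sum_t\Pr\big(C(t),\ DB(t)>x\big)=(1-x/D)^D\sum_t\Pr(C(t)).\tag{6}$$
The state $s^*$ satisfies $C$ w.h.p. If another state $t$ satisfies $C$, then $s^*$ is within distance two of $t$, and both have margins above $b$. By Lemma 5, the expected number of such $t$ is $o(1)$. The left-hand side of (6) is therefore $\Pr(DB(s^*)>x)+o(1)$, and the right-hand side tends to $e^{-x}$.

By (5), $T=D(1-\xi(s^*))$ converges in distribution to an exponential variable with rate $\kappa$. Now $R/K=K(T)/K$, which differs from $1-e^{-T}$ by a term tending to zero in probability. This gives the stated limit.

*(iii)* Write $V(t)=1-\xi(t)$, so that $\rho(t)=-V(t)^2$. Choose $b$ as in Lemma 5 with $\bar u=1$. Given $V(t)=v$, the probability that $g(t)>b$ is
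$$f(v)=\max\{0,\,1-\sqrt{b+v^2}\}^D,\qquad\text{and}\qquad\int_0^1f(v)\,dv=m^{-N}\log N.$$
Since $f$ is nonincreasing, $f(0)\ge m^{-N}$, and so $1-\sqrt b\ge1/\kappa\ge1/2$. Fix $c\in(0,1/2)$ with $(1-2c)^{m-1}>1/m$. We must have $\sqrt b>c$, since otherwise the integral would be at least $c(1-2c)^D>m^{-N}\log N$.

For $v\le N^{-1/2}$, it follows that
$$1-\sqrt{b+v^2}\ge1-\sqrt b-\frac1{2cN}\ge(1-\sqrt b)\Big(1-\frac1{cN}\Big).$$
On this interval, $f(v)$ is thus at least a fixed positive multiple of $f(0)$. Hence $m^Nf(0)=O(\sqrt N\log N)$.

Choose $\eta\in(1/2-\varepsilon,1/2)$. The expected number of states with $g(t)>b$ and $V(t)\le N^{\eta-1}$ is at most $m^Nf(0)N^{\eta-1}=o(1)$. So $V(s^*)>N^{\eta-1}$ w.h.p. In that case, each of the $K-R$ equilibria with lower potential than $s^*$ also has $V>N^{\eta-1}$. By (4), the expected number of equilibria with this property is at most $e^{-N^\eta}\mathbb EK$. Markov's inequality and $K/\mathbb EK\to1$ give $(K-R)/K\le\exp(-N^{1/2-\varepsilon})$ w.h.p. ■
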